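# Learning Ordered Bayesian Networks from Narrow Queries: A Threshold at $d^2$ Variables for Weighted Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a node ordering, Algorithm A of Cheng, Bell and Liu learns a faithful Bayesian network on $N$ nodes with $O(N^2)$ conditional independence (CI) tests, but it does not bound the number of variables in a test. We ask how small that number can be made. We consider strictly positive discrete networks with a known ordering and at most $d$ parents per node, for fixed $d\ge3$.

A *weighted test* is a yes/no CI test on records weighted by reciprocals of the network's own table entries. Its *width* counts every variable it reads, including those in the weights. For $d+2\le w\le d^2$, the optimal number of weighted tests of width $w$ is
$$\Theta\big(N^{\,d+2-\lceil w/(d+1)\rceil}\big).$$
So $O(N^2)$ such tests suffice exactly when $w\ge d^2$. The upper bound uses faithfulness conditions that almost all tables satisfy. The lower bound holds for randomized learners, even on networks that stay faithful when any set of nodes is randomized.

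For $w<d^2$, we also show that receiving the exact joint distribution of the $w$ variables saves at most a factor of order $N$. This last result uses variables whose numbers of values grow with $N$.

## 1 Introduction

A Bayesian network is a directed acyclic graph (DAG) in which each node carries a conditional probability table. Dependency analysis algorithms recover the graph from CI tests. [Cheng *et al.*, 1998] judge such algorithms by the number of tests, since each is a database query, and by their sizes, since large tests are slow and unreliable. Their Algorithm A uses $O(N^2)$ tests when the ordering is given, and it tries to keep them small by searching for minimum cut-sets. This leaves three questions.

- Can a better choice of cut-sets keep $O(N^2)$ tests while making their size independent of $N$?
- If not, can another kind of small query do so, and how small can it be?
- How much is gained by using numerical values, such as mutual information, in place of yes/no answers?

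We study these questions for strictly positive networks with a known ordering. Fix the in-degree bound $d\ge3$ and the width $w$, and put $k=\lceil w/(d+1)\rceil$. Under the faithfulness conditions of Section 2.2, we prove the following bounds.

| Query | Width | Number of queries |
|---|---|---|
| Ordinary CI test | any fixed $w$ | $\Omega(N^d)$ |
| Weighted CI test | $d+2\le w\le d^2$ | $\Theta(N^{d+2-k})$ |
| Exact joint table, unrestricted value sets | $2\le w<d^2$ | $\Omega(N^{d+1-k})$ |

The first row is a by-product. It shows that no choice of cut-sets is enough.

The second row is the main result. Conditioning on a known parent closes some paths but opens others through the colliders above it. Weighting cuts the arcs into that parent, so nothing is opened. The price is that the query must read the parent's own parents, and we show that this price cannot be reduced. For example, when $d=4$ the optimum is $\Theta(N^4)$ at widths 6 to 10, $\Theta(N^3)$ at widths 11 to 15, and $\Theta(N^2)$ at width 16.

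The third row covers every statistic of $w$ variables. It shows that any method with $O(N^2)$ queries needs width at least $d^2-d-1$. We do not close the factor of $N$ between the last two rows.

Section 2 defines the queries and assumptions. Section 3 gives the algorithm, and Section 4 proves it optimal among learners using weighted tests. Section 5 treats exact tables. Section 6 discusses earlier work, and Section 7 concludes.

## 2 Learning Bayesian Networks Using Narrow Queries

### 2.1 Basic Concepts

**Definition 2.1.** A **network** consists of a DAG $G$ on $N$ ordered nodes, with every arc pointing forward, and a distribution
$$P(x)=\prod_v P(x_v\mid x_{pa(v)}).$$
Node $v$ has finitely many values, $r_v\ge2$. The network is **DAG-faithful** if any two nodes that are d-connected given a set $C$ are dependent given $C$.

We use the following criterion [Lauritzen *et al.*, 1990]. Restrict a DAG to $\{X,Y\}\cup C$ and its ancestors, join any two parents of a common child, drop the directions, and delete $C$. Then $X$ and $Y$ are d-connected given $C$ if and only if they are connected in the resulting graph. We call it the **moral graph of the test**.

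**Definition 2.2.** To **randomize** a set $F$ of nodes is to delete the arcs into $F$ and replace the tables of its nodes by uniform distributions. The result is denoted $(G^F,P^F)$.

If a set $T$ contains $F$ and the set $pa(F)$ of parents of its nodes, then
$$P^F(x_T)=\frac{P(x_T)}{\prod_{v\in F} r_v\,P(x_v\mid x_{pa(v)})}.\tag{2.1}$$
Thus $P^F(x_T)$ is obtained by weighting the records, using only the columns in $T$. No experiment is performed.

### 2.2 Queries and Assumptions

**Definition 2.3.** A **weighted test** names a set $T$, distinct nodes $X,Y\in T$, a set $C\subseteq T\setminus\{X,Y\}$ and a set $F\subseteq T$. If $pa(F)\not\subseteq T$, the answer is "refused". Otherwise the answer says whether $X$ and $Y$ are independent given $C$ under $P^F$. Its **width** is $|T|$ and its **order** is $|C|$. An ordinary CI test has $F=\emptyset$.

Our algorithm never makes a refused test. Allowing such tests only strengthens the lower bound.

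**Definition 2.4.** A **table query** of width $|T|$ returns the exact distribution of the variables in $T$.

Let $X$ precede $Y$. Let $K$ be the set of parents of $Y$ later than $X$, let $J$ be the set of those earlier than $X$, and put $F=K\cup\{X\}$. Under $P^F$, the nodes before $X$ keep their distribution and are independent of the nodes in $F$. Hence
$$P^F(y\mid x_F)=\sum_{x_J}P(y\mid x_{pa(Y)})\,P(x_J).\tag{2.2}$$

**Definition 2.5.** A network is **averaging-faithful** if, for every arc $X\to Y$, expression (2.2) depends on the value of $X$ for some $y$ and $x_K$. It has **gap** $\gamma$ if, for every arc, some change in the value of $X$ changes (2.2) by at least $\gamma$.

**Definition 2.6.** A network is **fully faithful** if $(G^F,P^F)$ is DAG-faithful for every $F$.

A fully faithful network is DAG-faithful and, by (2.2), averaging-faithful. Our upper bounds need at most these two weaker properties, while our lower bounds hold under the stronger one.

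For any graph and value sets, almost all tables have both weaker properties. For DAG-faithfulness this is the theorem of [Meek, 1995]. Averaging-faithfulness fails at an arc $X\to Y$ only if the table of $Y$ satisfies a nontrivial linear equation determined by the other tables.

**Assumptions.**

1. The ordering is known, and every node has at most $d$ parents.
2. Every table entry is positive.
3. Queries are answered exactly, except in Proposition 3.3.

In the lower bounds, a **learner** may be adaptive and randomized, and it must output $G$ with probability at least $1/2$. Its cost is its worst-case number of queries. Constants in asymptotic notation may depend on $d$ and $w$.

## 3 An Algorithm Using Weighted Tests

Algorithm W finds the parents of each node $Y$ in order, so the parents of all earlier nodes are already known. It has a parameter $s$, which is either $\infty$ or an integer with $1\le s\le d-1$.

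### 3.1 The Three Phases of Algorithm W

**Phase I: (Scanning)**

1. Set $K=\emptyset$.
2. Visit the predecessors $X$ of $Y$ from last to first. Test $X$ and $Y$ given $K$, with $F=K\cup\{X\}$ and $T=\{Y\}\cup F\cup pa(F)$. If they are dependent, add $X$ to $K$.
3. If $|K|$ reaches $s$, go at once to Phase II. If the scan ends before that, return $K$.

**Phase II: (Covering)**

4. Let $A$ be the set of unvisited predecessors, all initially unmarked. Go through the subsets $S\subseteq A$ of size $\min(d-s,|A|)$.
5. For the current $S$, take the unmarked nodes $X\in A\setminus S$ in turn, and make the ordinary test of $X$ and $Y$ given $K\cup S$. Mark $X$ permanently if they are independent. At the first dependence, move to the next $S$.
6. When all of $A\setminus S$ is marked, keep this $S$ and go to Phase III.

**Phase III: (Thinning)**

7. Return $K$ together with each $X\in S$ that is dependent on $Y$ given $(K\cup S)\setminus\{X\}$.

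### 3.2 Correctness Proofs and Complexity Analysis

**Proposition 3.1** *With $s=\infty$, Algorithm W learns every positive, averaging-faithful ordered network with $N(N-1)/2$ weighted tests. Each has order at most $d$ and width at most $(d+1)^2+1$. The value of $d$ need not be known.*

**Proof:** Suppose that, when $X$ is visited, $K$ is the set of parents of $Y$ later than $X$. This is true at the start. If $X$ is not a parent, (2.2) does not involve its value, so the test reports independence. If $X$ is a parent, Definition 2.5 gives dependence. The supposition is therefore preserved. Finally, $|K|\le d$ and $|T|\le|F|(d+1)+1$. Q.E.D.

**Proposition 3.2** *Let $d+2\le w\le d^2$ and $k=\lceil w/(d+1)\rceil$. With $s=k-1$, Algorithm W learns every positive ordered network of in-degree at most $d$ that is DAG-faithful and averaging-faithful. It uses $O(N^{d+2-k})$ weighted tests of width at most $w$.*

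**Proof:** Here $2\le k\le d$. Phase I is correct as above. Its tests have $|F|\le s$, so their width is at most $(k-1)(d+1)+1\le w$. If Phase II starts, at most $d-s$ parents remain, and all lie in $A$.

By DAG-faithfulness no parent is ever marked. So if Phase II stops, then $K\cup S$ contains all the parents. Conversely, once $K\cup S$ contains all the parents, every test in step 5 reports independence, and the phase stops. For the same two reasons, Phase III keeps exactly the parents. These phases have width at most $d+2$.

Each test in Phase II either marks a node or discards a subset. One node $Y$ therefore costs at most $2N+N^{d-s}+d$ tests. Since $d-s\ge1$, the total is $O(N^{d-s+1})=O(N^{d+2-k})$. Q.E.D.

The weights can be estimated from a number of records that is logarithmic in $N$.

**Proposition 3.3** *Suppose all table entries are at least $\alpha>0$, every node has at most $r$ values, and the network has gap $\gamma>0$. For an absolute constant $c$, the algorithm of Proposition 3.1 can be run on*
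$$m\ \ge\ c\,(d+1)^2\,\alpha^{-(d+1)}\gamma^{-2}\log(Nr^{d+2}/\delta)$$
*independent records so that it succeeds with probability at least $1-\delta$.*

**Proof:** Estimate (2.2) by the average, over the records, of
$$\mathbf 1[Y=y,\ X_F=x_F]\Big/\prod_{v\in F}\hat P(X_v\mid X_{pa(v)}),$$
where $\hat P$ denotes relative frequencies. Report dependence if changing the value of $X$ changes some estimate by more than $\gamma/2$.

Consider the tests made by the exact algorithm. With the true tables in the denominator, each summand has mean (2.2) and lies in $[0,\alpha^{-(d+1)}]$. Its variance is therefore at most $\alpha^{-(d+1)}$. By Bernstein's inequality and a union bound, all these averages are accurate to $\gamma/10$ with probability at least $1-\delta/2$.

Every configuration of at most $d+1$ nodes has probability at least $\alpha^{d+1}$. By Chernoff's bound, with probability at least $1-\delta/2$, all frequencies on the sets $pa(v)$ and $\{v\}\cup pa(v)$ have relative error at most $\gamma/(100(d+1))$. Each weight then has relative error at most $\gamma/20$.

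On these two events every estimate errs by less than $\gamma/4$. By induction, the algorithm makes the same tests and decisions as the exact one. Q.E.D.

### 3.3 Discussion

Propositions 3.1 and 3.3 do not need DAG-faithfulness. Suppose that, for each arc $X\to Y$, there is a change in the value of $X$ that never lowers, and sometimes raises, the probability of a fixed set of values of $Y$. Then the average (2.2) changes too, so the network is averaging-faithful. This covers logistic tables with nonzero coefficients, even when different paths cancel.

## 4 A Matching Lower Bound for Weighted Tests

### 4.1 The Hard Networks

Fix $d\ge3$, $w\ge2$ and $1\le g\le d-1$, and put $\ell=d-g$. The nodes are the following, in this order.

1. There are $d$ **hubs**, which have no parents.
2. There is a set $U$ of $n$ **candidates**. Each has all the hubs as parents.
3. There are $gd$ disjoint **lanes**. A lane is a directed path divided into **passes** $0,1,\dots,2w$, each of $n$ nodes. In every pass, the $i$th node has the $i$th candidate as an additional parent.
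4. There are $g$ **gates**. Each gate owns $d$ lanes, and its parents are their last nodes.
5. There are $n$ **targets** $Z_1,\dots,Z_n$. The parents of $Z_j$ are all the gates and an $\ell$-element set $R_j\subseteq U$.

Call this graph $G(R)$, where $R=(R_1,\dots,R_n)$. Its in-degree is $d$. By adding isolated nodes, we can obtain any large $N$ with $n=\Theta(N)$. The **main part** of a lane consists of its passes $1,\dots,2w$ and its gate.

An uncut lane ties all the candidates together, so that a test cannot tell which of them a target depends on. Cutting all the lanes of one gate takes $d+1$ columns.

**Definition 4.1.** Two choices $R$ and $R'$ **agree on** $T$ if, for every $Z_j\in T$, either $R_j=R'_j$ or neither set is contained in $T$. A family of networks indexed by $R$ **hides** $R$ from a type of query if any two choices that agree on $T$ give the same answer to every such query on $T$, whenever $|T|\le w$.

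### 4.2 Correctness Proofs

**Lemma 4.1** *If a family hides $R$, every learner for it needs $\Omega(n^{\ell+1})$ queries of width at most $w$.*

**Proof:** Choose the sets $R_j$ independently and uniformly from the $\nu=\binom n\ell$ possibilities, and fix the learner's random bits. A query on $T$ can be answered from at most $2^w$ probes "is $R_j=S$?", one for each $\{Z_j\}\cup S\subseteq T$. Count the output as $n$ further probes. Omit repeated probes, and continue probing until every $R_j$ has been found.

Let $t_j$ be the number of probes of $R_j$ up to and including the successful one. Given the other sets, these probes follow a fixed order. Hence $t_j$ is uniform on $\{1,\dots,\nu\}$.

By Markov's inequality, with probability at least $3/4$, more than half of the $t_j$ exceed $\nu/8$. A learner that makes at most $Q$ queries and succeeds with probability $1/2$ must therefore satisfy $2^wQ+n\ge n\nu/16$. Q.E.D.

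We build distributions from **atoms**. An atom is a $\pm1$ variable located at a node, and the value of a node is the tuple of its atoms. Given the parent nodes, the atoms at a node are independent. The conditional mean of an atom is its **bias**, which must lie in $(-1,1)$.

Every such system is a positive network. Randomizing $F$ sets the biases at $F$ to zero. A disjoint union of systems has the product distribution, so a conditional dependence in one system persists in the union. We give each node one extra uniform atom, so that it has at least two values.

**Lemma 4.2** *Every DAG carries a positive, fully faithful network.*

**Proof:** Let $X$ and $Y$ be d-connected given $C$ in $G^F$, and take an open path. At each collider outside $C$, insert a trip along a shortest directed path to $C$ and back. This gives a walk $X=v_0,\dots,v_L=Y$ in $G^F$ on which a position is a collider exactly when its node is in $C$.

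Put a new atom $q_i$ at $v_i$. Let $I_i\subseteq\{i-1,i+1\}$ be the set of positions from which the walk has an arc into position $i$. Give $q_i$ the bias $\theta_i\prod_{j\in I_i}q_j$, or zero if $I_i$ is empty. Randomizing $F$ does not change this system.

Condition on all atoms in $C$ being $+1$. The other atoms then have probabilities proportional to
$$W(q)=\prod_{i:\,I_i\ne\emptyset}\Big(1+\theta_i\,q_i\prod_{j\in I_i}q_j\Big).\tag{4.1}$$
The covariance of $q_0$ and $q_L$ is a positive multiple of the polynomial
$$D=\Big(\sum W\Big)\Big(\sum Wq_0q_L\Big)-\Big(\sum Wq_0\Big)\Big(\sum Wq_L\Big).\tag{4.2}$$

When every $\theta_i=1$, the function $W$ gives equal weight to the two configurations in which all non-collider atoms are equal, and zero weight to the rest. There $D>0$. So $D$ is a nonzero polynomial, and it is nonzero for some choice with all $\theta_i\in(0,1)$. Take the union of these systems over all d-connected choices of $(F,X,Y,C)$. Q.E.D.

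**Lemma 4.3** *If $w\le(g+1)(d+1)$, fully faithful networks on the graphs $G(R)$ hide $R$ from weighted tests. For every $w$, they hide $R$ from ordinary tests.*

**Proof:** Fix a test, and call $Z_j\in T$ *missed* if $R_j\not\subseteq T$. If $F$ contains a missed target, the test is refused for all agreeing choices. Otherwise refusal does not depend on the missed sets. So assume that the test is not refused.

Targets have no children, so only those in $\{X,Y\}\cup C$ affect the answer. We may assume that one of these is missed. It is not in $F$, and it has a parent $u\in U\setminus T$. Let $\mathcal M$ be the moral graph of the test in $G(R)^F$. Every hub or gate outside $C$ is adjacent to $u$ in $\mathcal M$.

We first show that the answer is independent of the missed sets whenever the following holds:

(∗) All candidates in $\mathcal M$ lie in one component $B$.

Under (∗), $B$ also contains every hub, gate and missed target in $\mathcal M$. Give each missed target all of $U$ as parents. This adds only candidates to $\mathcal M$, and each end of each new edge is either a new node or a node of $B$. A path using new edges can be rerouted through $B$, so the answer does not change. The enlarged moral graph is the same for all agreeing choices, as required.

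Now distinguish three cases. Which case applies does not depend on the missed sets.

*Case 1. Some lane has no node of $F$ in passes $1,\dots,2w$, and its last node belongs to $\{X,Y\}\cup C$ or is an ancestor of it in $G(R)^F$.* One of these $2w$ passes avoids $T$. It forms a path in $\mathcal M$ adjacent to every candidate outside $C$, so (∗) holds. Every ordinary test falls in this case.

Outside Case 1, the main part of every lane meets $F$, because every gate is a parent of the missed target. If a gate is in $F$, then $T$ contains it and its $d$ parents. If it is not, then $T$ contains a node of $F$ and its predecessor in each of the gate's lanes, which makes $2d>d+1$ nodes. Thus $T$ has at least $g(d+1)$ nodes among the gates and lanes. It also contains a target.

*Case 2. Case 1 fails, and some hub is outside $T$.* No candidate is in $F$, since the test is not refused. That hub is adjacent to every candidate in $\mathcal M$, so (∗) holds.

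*Case 3. Case 1 fails, and all hubs are in $T$.* We have now counted $(g+1)(d+1)$ nodes of $T$. So every gate is in $F$, and $T$ consists of the hubs, the gates, the last nodes of the lanes, and one target.

As $T$ contains no candidate, no lane node is in $F$. As Case 1 fails, no lane node is in $\{X,Y\}\cup C$. The relevant ancestral graph therefore consists of the target, its parents and the hubs. Different parent sets give isomorphic graphs, under a map that fixes the nodes of $T$. The answer is again the same. Q.E.D.

### 4.3 Complexity Analysis

**Proposition 4.1** *Fix $d\ge3$, and consider positive, fully faithful ordered networks of in-degree at most $d$.*

*(a) For $d+2\le w\le d^2$, the optimal number of weighted tests of width at most $w$ is $\Theta(N^{d+2-k})$, where $k=\lceil w/(d+1)\rceil$.*

*(b) For fixed $w$, learning with $O(N^2)$ weighted tests of width at most $w$ is possible if and only if $w\ge d^2$.*

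*(c) Learning with ordinary CI tests of any fixed width takes $\Omega(N^d)$ tests.*

**Proof:** For (a), take $g=k-1$. Then $w\le(g+1)(d+1)$ and $\ell+1=d+2-k$. Lemmas 4.1 to 4.3 give the lower bound, and Proposition 3.2 gives the upper bound.

For (b), note that $d^2-1=(d-1)(d+1)$. So the exponent in (a) is 3 at $w=d^2-1$ and 2 at $w=d^2$. Allowing wider tests cannot increase the cost.

For (c), take $g=1$ and use the second statement of Lemma 4.3. Q.E.D.

## 5 A Lower Bound for Quantitative Tests

A table can reveal $R$ even when all its independence relations are uninformative. We now construct networks whose narrow tables reveal nothing until a query contains a target and its whole set $R_j$.

### 5.1 The Construction

Let $2\le w<d^2$ and $g=\lceil w/(d+1)\rceil$. Then $g\le d-1$ and $w\le g(d+1)$. In this section, $G(R)$ is the graph of Section 4.1 with the hubs deleted.

Fix a choice $R^0$, and nodes $X,Y$ that are d-connected given $C$ in $G(R^0)^F$. We shall define a system of atoms on every $G(R)$ at once. The family will hide $R$, and its member for $R^0$ will make $X$ and $Y$ dependent given $C$ after $F$ is randomized.

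Start with the walk atoms of Lemma 4.2. Their biases make sense for every $R$, except at an atom $y$ that lies at a target $Z_j$ and has an incoming walk arc from $U$. Write the factor of such an atom in (4.1) as
$$1+\theta\,y\,\Phi\Psi.$$
Here $\Phi$ is the product of its incoming walk atoms in $U$, and $\Psi$ is the product of those at gates. Note that $Z_j\notin F$. Also $R^0_j\not\subseteq C$, because the tail of a walk arc is not a collider.

For each such $y$ we add a separate **gadget**. It consists of new atoms at non-target nodes, with biases independent of $R$, and a new bias for $y$ for each value of $R_j$. Let $q$ denote the walk atoms at non-target nodes. A gadget must have two properties.

**(H)** Let $T$ be a set of at most $w-1$ non-target nodes, and let $\chi$ be any product of the gadget's atoms in $T$. Then $E[\chi\cdot\mathrm{bias}(y)\mid q]$ is the same for all $R_j\not\subseteq T$.

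**(D)** Let $R_j=R_j^0$ and randomize $F$. Given $q$, the probability that $y$ takes a given value and that all the gadget's atoms in $C$ equal $+1$ is a positive constant times
$$1+\mu\Phi+\theta\,y\,\Phi\Psi .$$
As the gadget's parameters vary, either $\mu=0$ and $\theta$ ranges over a nonempty open interval, or $(\mu,\theta)$ ranges over a nonempty open subset of the plane.

Call a lane **broken** if its main part contains a node of $F$ or two nodes of $C$.

### 5.2 Correctness Proofs

**Lemma 5.1** *If every lane is broken, a gadget exists.*

**Proof:** For each lane and each $u\in R_j^0$, consider the route that starts at $u$, enters pass 0, and follows the lane to its gate. Put a new uniform atom $a$ at $u$. At each later node of the route, put an atom whose bias is half the previous atom. Let $a'$ be the atom at the gate. If the route has $t$ arcs, then $E[aa']=\rho$, where $\rho=2^{-t}$.

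Different routes use different atoms and are independent. Define
$$\Lambda=\prod_{\text{routes}}\frac{aa'-\rho}{2}.$$
Give $y$ the bias $\eta\Lambda\Phi\Psi$ if $R_j=R_j^0$, where $0<\eta<1$, and the bias zero otherwise.

*Property (H).* It suffices to show that $E[\chi\Lambda]=0$ when some $u\in R_j^0$ lies outside $T$. Since $|T|<g(d+1)$, some gate and its $d$ lanes together contain at most $d$ nodes of $T$. If that gate is in $T$, one of its lanes avoids $T$. Otherwise one of its lanes meets $T$ at most once.

Either way, some route from $u$ has at most one atom in $T$. Its factor $aa'-\rho$ has mean zero. So does the product of this factor with any single atom of the route, because reversing all signs on the route preserves its distribution. Independence of the routes gives $E[\chi\Lambda]=0$.

*Property (D).* After $F$ is randomized, each route is a symmetric Markov chain. A step into $F$ has correlation zero, and every other step has correlation $1/2$. Condition on its atoms in $C$ being $+1$.

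The conditional mean of $aa'$ is the product of the step correlations, omitting the steps between the first and last observed atoms. Every route contains the main part of its broken lane. If it has at most one observed atom, no step is omitted and some step enters $F$, so the product is zero. If it has two or more, the product is zero or at least $2\rho$. In no case does it equal $\rho$.

Hence $\Lambda$ has a nonzero conditional mean $\beta$. Since the gadget is independent of $q$, (D) holds with $\mu=0$ and $\theta=\eta\beta$. Q.E.D.

**Lemma 5.2** *If some lane is not broken, a gadget exists.*

**Proof:** The main part of that lane avoids $F$ and meets $C$ at most once. So either passes $1,\dots,w$ or passes $w+1,\dots,2w$ avoid $C$. Call such a block the *segment*. Let $v^*$ be the node of $C$ after the segment in the main part, if there is one. Otherwise let $v^*$ be the gate.

At every $u\in U$, put uniform atoms $b_u,\lambda_{u,1},\dots,\lambda_{u,w}$, and write $\lambda_{u,w+1}=\lambda_{u,1}$. For the child $v$ of $u$ in the $i$th pass of the segment, define
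$$\varphi_v=\mathbf 1[b_u=1]\,\lambda_{u,i}\lambda_{u,i+1}.$$
When $i=1$, multiply $\varphi_v$ also by the factors of $\Phi$ located at $u$. For the nodes after the segment, set $\varphi_v=1$.

Put an atom $s_v$ at each node from the start of the segment through $v^*$. Its bias is $\tau\varphi_v s_{v^-}$, where $0<\tau<1$ and $s_{v^-}$ is the previous atom, taken to be 1 at the start. Given the atoms in $U$, the increments $s_vs_{v^-}$ are independent, with means $\tau\varphi_v$.

Each $\lambda_{u,i}$ occurs twice in the product of all the $\varphi_v$. Therefore
$$E[s_{v^*}\mid\text{atoms in }U]=\varepsilon\,\Phi\,\mathbf 1[b\equiv1],\tag{5.1}$$
where $\varepsilon$ is a positive power of $\tau$, and $b\equiv1$ means that every $b_u$ equals 1.

Put $\sigma=1$ if $v^*\in C$. Otherwise $v^*$ is the gate, and we put $\sigma=s_{v^*}$. For every value of $R_j$, give $y$ the bias
$$\eta\,\Psi\,\sigma\prod_{u\in R_j}b_u,\qquad 0<\eta<1.$$
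This uses only atoms at parents of $Z_j$.

*Property (H).* Write the $s$-atoms of $\sigma\chi$ as products of increments, and cancel squares. Let $A$ be the set of nodes whose increments remain. Averaging these increments gives $\prod_{v\in A}\tau\varphi_v$.

Some pass of the segment avoids $T$, and $\sigma\chi$ has no atom in it. So that pass is either contained in $A$ or disjoint from $A$. This alternative does not depend on $R_j$.

If the pass is contained in $A$, the product includes the factor $\mathbf 1[b\equiv1]$. We may then replace $\prod_{u\in R_j}b_u$ by 1, and $R_j$ disappears from the expectation.

If the pass is disjoint from $A$, choose $u\in R_j\setminus T$. There are two possibilities.

- The set $A$ contains no child of $u$ in the segment. Then $b_u$ occurs only as a single factor, in the bias of $y$.
- The set $A$ contains some but not all of the $w$ children of $u$ in the segment. Then some $\lambda_{u,i}$ occurs exactly once.

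In both cases the expectation is zero, for every $R_j\not\subseteq T$.

*Property (D).* Randomizing $F$ does not affect the gadget, since its atoms in $U$ are already uniform. Condition on its atoms in $U\cap C$ being $+1$. The event $b\equiv1$ then has probability $\pi=2^{-|U\setminus C|}$. The product $\prod_{u\in R_j^0}b_u$ has mean zero, because $R_j^0\not\subseteq C$.

If $v^*\notin C$, no $s$-atom is observed. Equation (5.1) gives the factor $1+\eta\varepsilon\pi\,y\Phi\Psi$.

If $v^*\in C$, then $s_{v^*}$ is the only observed $s$-atom, and the factor is
$$E\Big[\big(1+\varepsilon\Phi\,\mathbf 1[b\equiv1]\big)\Big(1+\eta\,y\Psi\prod_{u\in R_j^0}b_u\Big)\Big]
=1+\varepsilon\pi\,\Phi+\eta\varepsilon\pi\,y\Phi\Psi .$$
As $\tau$ and $\eta$ range over $(0,1)$, the pair $(\varepsilon\pi,\eta\varepsilon\pi)$ ranges over an open set. Q.E.D.

**Lemma 5.3** *There are positive, fully faithful networks on the graphs $G(R)$, all with the same value sets, that hide $R$ from table queries.*

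**Proof:** First consider the system for one d-connected choice $(R^0,F,X,Y,C)$, with all its gadgets installed.

Let $R$ and $R'$ agree on $T$, where $|T|\le w$. The distribution of the non-target atoms does not depend on the choice, so assume that $T$ contains a target. It then has at most $w-1$ non-target nodes.

Given $q$, different target atoms, each taken with its gadget if it has one, are independent. The joint law of $y$ and its gadget's atoms in $T$ is determined by the moments
$$E[\chi\mid q]\quad\text{and}\quad E[\chi y\mid q]=E[\chi\cdot\mathrm{bias}(y)\mid q].$$
The first never depends on $R$. For a target in $T$, the second is the same for $R$ and $R'$, either because $R_j=R'_j$ or by (H). So the system hides $R$.

Now take $R=R^0$, randomize $F$, and condition on all atoms in $C$ being $+1$. By (D), the walk atoms have the weights (4.1), with some extra terms $\mu\Phi$ inserted in the factors.

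Expression (4.2) is now a polynomial in the $\theta$'s and the free $\mu$'s. By the proof of Lemma 4.2, it is nonzero when every $\mu=0$ and every $\theta=1$. It therefore cannot vanish on the whole open set of attainable parameters. Choose parameters at which it is nonzero. Then $X$ and $Y$ are dependent given $C$ under $P^F$.

Finally, take the disjoint union of these systems over all d-connected choices $(R^0,F,X,Y,C)$. A product of hiding families is hiding. For each $R$, the systems with $R^0=R$ supply every dependence required by full faithfulness. Q.E.D.

### 5.3 Complexity Analysis

**Proposition 5.1** *Fix $d\ge3$ and $2\le w<d^2$. Every learner for positive, fully faithful ordered networks of in-degree at most $d$, with unrestricted finite value sets, needs*
$$\Omega\big(N^{\,d+1-\lceil w/(d+1)\rceil}\big)$$
*table queries of width at most $w$. In particular, it needs $\Omega(N^3)$ queries when $w\le d^2-d-2$.*

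**Proof:** Apply Lemma 4.1 to the family of Lemma 5.3, with $\ell=d-\lceil w/(d+1)\rceil$. The last statement follows from $d^2-d-2=(d-2)(d+1)$. Q.E.D.

### 5.4 Discussion

A table determines every conditional mutual information, chi-squared measure and local likelihood on its variables. It also determines their values under any weighting computed from those variables. Proposition 5.1 thus applies to all these quantities, at unlimited precision.

Its networks have very large value sets. We make no corresponding claim for table queries on binary networks.

## 6 Related Work

### 6.1 Counting Tests

**The three-phase algorithms** [Cheng *et al.*, 1998]. Our question and cost model come from this work. Its unordered algorithm relies on a monotonicity assumption, which [Chickering and Meek, 2003] showed to conflict with faithfulness except on restricted graphs. We do not use that assumption.

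**Exhaustive search with an ordering** [Wocjan *et al.*, 2002]. This method recovers a network of in-degree $d$ from all its marginals on $2d+1$ variables. Like the PC algorithm [Spirtes *et al.*, 2000], it pays for small queries with an exponent that grows with the degree.

**Unrestricted width** [Mokhtarian *et al.*, 2021; Franquesa Monés *et al.*, 2026]. The first of these papers learns unordered networks with $O(N^2+Nd^22^d)$ tests and proves a lower bound of $\Omega(N^2+Nd2^d)$. The second bounds the number of tests using the undirected cliques of the essential graph. Neither restricts tests to a width independent of $N$.

**Markov networks** [Korhonen *et al.*, 2024]. This is the closest lower bound work that we know. It relates the number of ordinary tests to their sizes, using undirected graphs that stay connected after most small deletions. Section 4 uses the same principle, but must also withstand tests that delete arcs.

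**Information oracles** [Chickering *et al.*, 2004]. This work proves NP-hardness in the presence of such oracles, for distributions that may have hidden variables. Proposition 5.1 is an unconditional query bound for fully observed networks.

### 6.2 Sources of the Methods

**Weighted tests** [Robins, 1999; Shpitser *et al.*, 2009]. Dividing out table entries in order to test an arc is an established idea in causal inference. A scan that intervenes on the parents already found appears in [Bello and Honorio, 2018], where the interventions are real experiments. Phase I combines these two ideas. Our contribution is the exact trade-off with width and the two lower bounds.

**Faithful constructions** [Geiger and Pearl, 1990; Meek, 1995]. Building a distribution for each open path, taking products, and using nonvanishing polynomials are techniques from completeness proofs for d-separation. Concealing a computation from a bounded number of probes by random signs is familiar from secret sharing and private circuits [Ishai *et al.*, 2003].

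## 7 Conclusions and Future Work

### 7.1 Concluding Remarks

For positive, fully faithful ordered networks of fixed in-degree $d\ge3$, ordinary tests of bounded width cannot keep the quadratic test count of Algorithm A. Weighted tests can, and the least sufficient width is exactly $d^2$. When value sets are unrestricted, no statistic can reduce that width below $d^2-d-1$.

### 7.2 Future Work

1. For table queries, a factor of $N$ separates Propositions 3.2 and 5.1. We do not know which exponent is correct.
2. It remains to decide whether Proposition 5.1 holds with a fixed number of values per node.
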